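# Provable Frequency Pruning for Learning Fourier-Sparse Signals in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a signal with $k$ arbitrary real frequencies can be learned on an interval, under adversarial noise, with $\tilde O(k)$ samples and in $\tilde O(k)$ time. No gap between the frequencies is assumed. This settles the dependence on $k$ in the Fourier interpolation problem up to logarithmic factors; all earlier sample bounds known to us are at least quadratic. Our learner is non-adaptive and comes within a factor $1+\varepsilon$ of the best $k$-sparse fit using $\tilde O(k/\varepsilon)$ queries, and $\Omega(k/\varepsilon)$ queries are necessary. The analysis scores each atom of a fixed windowed Fourier frame by its sensitivity and shows that all but $\tilde O(k)$ atoms can be pruned, however the frequencies cluster. We also prove that one set of $\tilde O(k)$ random points preserves the norm of every such signal. Finally, a single learner competes with kernel ridge regression for all shift-invariant kernels of statistical dimension $d$ within a given band, using $\tilde O(d)$ samples and time.

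## 1 Introduction

Active regression over a known $k$-dimensional linear space requires only $O(k)$ labels, even when the noise is adversarial (Chen & Price, 2019). Much less is understood when the features must also be learned. A basic example is the class of *$k$-Fourier-sparse* signals $f(t)=\sum_{r=1}^k a_re^{2\pi i\xi_rt}$ on $[0,1]$, with unknown real frequencies $|\xi_r|\le F$. This class also governs the cost of choosing a shift-invariant kernel from data (Avron et al., 2019; Meyer & Musco, 2020).

The usual strategy is to locate the frequencies and then fit their coefficients. It needs a nearly linear number of samples when the frequencies lie on a grid or are well separated (Hassanieh et al., 2012; Price & Song, 2015). Without separation, exponentially small noise can make the frequencies unidentifiable (Moitra, 2015). Chen et al. (2016) showed that the *signal* can still be learned, with $\mathrm{poly}(k,\log F)$ samples and time.

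The correct power of $k$, however, has remained open. Chen & Price (2019) use $\tilde O(k^4)$ samples and exponential time. Song et al. (2023) use $\tilde O(k^4)$ samples and $\tilde O(k^{4\omega})$ time, where $\omega$ is the matrix multiplication exponent. We know of no subquadratic sample bound, even with unlimited computation (Appendix A discusses the literature). The difficulty is cancellation: $k$ nearby frequencies can imitate a frequency at distance $\Theta(k)$ from them. Allowing that much spread around each frequency leaves $k^2$ candidates.

In this paper, we prove that the *total* spread is only $\tilde O(k)$. We expand the signal in a fixed frame of windowed exponentials and define the sensitivity of an atom as its largest possible coefficient, relative to the norm of the signal. An explicit annihilating filter shows that this sensitivity is negligible unless the reciprocal distances from the atom to the true frequencies have a large sum. Only $\tilde O(k)$ atoms meet that condition. Pruning the others reduces the problem to logarithmically many sparse Fourier problems with integer frequencies.

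The resulting algorithm never estimates the true frequencies and solves no linear system. Its sample complexity and running time are both nearly linear in $k$.

## 2 Sampling-based Fourier Interpolation

This section states the learning problem and the algorithm. We then describe the estimator used in each window and the sensitivity bound that justifies it, and we end with the main theorem. All proofs are in the appendix.

### 2.1 Preliminaries

Write $e(x)=e^{2\pi ix}$, and let $\|\cdot\|$ denote the norm of $L^2[0,1]$ or of $\ell^2$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides factors polylogarithmic in all parameters.

Fix $F\ge1$. For a finite set $\Xi\subset[-F,F]$, let $V_\Xi=\mathrm{span}\{e(\xi t):\xi\in\Xi\}$. Let $\mathcal F_k$ be the union of the spaces $V_\Xi$ with $|\Xi|\le k$. An interval of length $T$ reduces to this setting with $FT$ in place of $F$. We use one known inequality (Kós, 2008; Erdélyi, 2017): for an absolute constant $C_0\geq 1$,

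$$\sup_{t\in[0,1]}|f(t)|\le C_0k\|f\|\qquad\text{for all } f\in\mathcal F_k. \tag{1}$$

The learner may evaluate a fixed, arbitrary, square-integrable function $y:[0,1]\to\mathbb C$. Running time counts operations on real numbers, including elementary functions and uniform random draws.

**Learning Objective** Let $\mathrm{OPT}_k=\inf_{f\in\mathcal F_k}\|y-f\|$. Given $\varepsilon,\delta,\rho\in(0,1/2]$, output a function $\hat y$ such that, with probability at least $1-\rho$,

$$\|y-\hat y\|\le(1+\varepsilon)\,\mathrm{OPT}_k+\delta\|y\|. \tag{2}$$

If $y=f^*+g$ with $f^*\in\mathcal F_k$, then (2) gives $\|\hat y-f^*\|\le3\|g\|+\delta\|f^*\|$. This is the error guarantee studied by Chen et al. (2016) and Song et al. (2023).

**The frame** Cover $(0,1)$ by the interval $(1/4,3/4)$, the intervals $(2^{-\ell-2},2^{-\ell})$ for $\ell\ge1$, and their mirror images under $t\mapsto1-t$. Call this family $\mathcal I$. Let $\mathcal I_J$ consist of the central interval and those with $\ell\le J$, so that $|\mathcal I_J|=2J+1$. Every $I=(a_I,a_I+|I|)\in\mathcal I$ is at distance at least $|I|/3$ from $\{0,1\}$.

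Appendix B.1 constructs smooth windows $w_I\ge0$ that vanish outside $I$ and satisfy $\sum_Iw_I^2=1$ on $(0,1)$. For $j\in\mathbb Z$, define

$$\psi_{I,j}(t)=|I|^{-1/2}\,w_I(t)\,e\big(j(t-a_I)/|I|\big),\qquad c_{I,j}(y)=\langle y,\psi_{I,j}\rangle .$$

For fixed $I$, the numbers $c_{I,j}(y)$ are the Fourier coefficients of

$$u_I(t)=|I|^{1/2}(w_Iy)(a_I+|I|t),\qquad t\in[0,1),$$

viewed as a function on the circle $\mathbb R/\mathbb Z$. By Parseval's identity, $y\mapsto c(y)$ is an isometry. Its adjoint is therefore a contraction that maps $c(y)$ to $y$, and so

$$\Big\|y-\sum_{I,j}z_{I,j}\psi_{I,j}\Big\|\le\|c(y)-z\|\qquad\text{for all } z\in\ell^2. \tag{3}$$

### 2.2 Window-by-Window Recovery

Algorithm 1 discards the windows closest to the endpoints and estimates the largest coefficients in each remaining window. A value of $u_I$ costs one query to $y$. The constant $C_1$ comes from Theorem 3.

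> **Algorithm 1** $\mathrm{INTERPOLATE}(y,k,F,\varepsilon,\delta,\rho)$
>
> 1. $J\leftarrow\lceil2\log_2(6C_0k/\delta)\rceil$ and $\gamma\leftarrow\delta/(6(2J+1))$.
> 2. $K\leftarrow\lceil C_1k\log^2(2k/\gamma)\rceil$ and $N\leftarrow\lceil F\rceil+K$.
> 3. For each $I\in\mathcal I_J$, set $z_I\leftarrow\mathrm{SPARSE}\big(u_I,K,N,\varepsilon,\gamma,\rho/(2J+1)\big)$.
> 4. Return $\hat y=\sum_{I\in\mathcal I_J}\sum_jz_{I,j}\psi_{I,j}$.

### 2.3 A Sparse Estimator for One Window

The routine SPARSE is the hashing method of Gilbert et al. (2005) and Hassanieh et al. (2012), run on the circle. We include its analysis because the noise here may have arbitrarily high frequencies, which would alias on a fixed grid.

**Lemma 1.** *Let $N>K\ge1$ be integers, let $\varepsilon,\gamma,\rho\in(0,1/2]$, and put $L=\log(2K/(\varepsilon\gamma\rho))$. Let $u\in L^2(\mathbb R/\mathbb Z)$ have Fourier coefficients $x=(x_j)_{j\in\mathbb Z}$. Fix any set $S$ of at most $K$ integers in $[-N,N]$. Without knowing $S$, SPARSE returns a $2K$-sparse vector $z$ that satisfies, with probability at least $1-\rho$,*

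$$\|x-z\|^2\le(1+\varepsilon)\sum_{j\notin S}|x_j|^2+\gamma^2\|x\|^2 .$$

*It makes $O(K\varepsilon^{-1}L^2\log N)$ non-adaptive queries and takes time $O(K\varepsilon^{-1}L^2\log^2N)$.*

It remains to show that a Fourier-sparse signal has few significant coefficients in each window.

### 2.4 Frequency Sensitivity

Fix a nonempty set $\Xi\subset[-F,F]$ with $|\Xi|\le k$. Define the *sensitivity* of an atom by

$$s_{I,j}=\sup_{0\ne f\in V_\Xi}\frac{|c_{I,j}(f)|}{\|f\|}.$$

The squared sensitivities sum to $|\Xi|$. This alone does not permit pruning, since the sum could be spread over very many atoms. To locate its mass, put

$$D(j)=\min_{\xi\in\Xi}\big||I|\xi-j\big|,\qquad P(j)=\sum_{\xi\in\Xi}\frac1{\big||I|\xi-j\big|}.$$

The idea is as follows. A frequency at distance $\Delta$ from $j$ can be cancelled by a filter of duration about $1/\Delta$ that barely affects frequencies near $j$. Durations add when filters are composed, so all of $\Xi$ can be cancelled in time about $P(j)$. If this fits between the window and the ends of the interval, then the atom is close to a function orthogonal to $V_\Xi$.

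**Lemma 2.** *If $D(j)>0$, then $s_{I,j}\le4k\,e^{-c/P(j)}+Ce^{-c\sqrt{D(j)}}$.*

Counting the integers at which $P$ is large gives the core theorem.

**Theorem 3 (Frequency pruning).** *There is an absolute constant $C_1$ with the following property. Let $\gamma\in(0,1/2]$ and $K=\lceil C_1k\log^2(2k/\gamma)\rceil$. For every $\Xi$ as above and every $I\in\mathcal I$, there is a set $S_I$ of at most $K$ integers in $[-F-K,F+K]$ such that*

$$\sum_{j\notin S_I}s_{I,j}\le\gamma .$$

Applying Lemma 1 to the sets $S_I$ and summing the errors over the windows yields our main result.

**Theorem 4.** *Let $L=\log(2k/(\varepsilon\delta\rho))$. For every $y$, Algorithm 1 achieves (2) with probability at least $1-\rho$. It makes*

$$O\big(k\,\varepsilon^{-1}L^5(L+\log F)\big)$$

*non-adaptive queries and runs in time $O(k\,\varepsilon^{-1}L^5(L+\log F)^2)$. Its output has $O(kL^3)$ atoms and can be evaluated at a point in time $O(kL^2)$.*

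## 3 Allocating Samples Across Scales

Algorithm 1 gives every window the same budget, so it samples most densely near the endpoints. Independent sampling with the same allocation gives a guarantee for all signals simultaneously. Define the probability density

$$p_J(t)=\frac1{Z\max\{2^{-J},\min(t,1-t)\}},\qquad Z=2+2(J-1)\ln2 .$$

For independent points $t_1,\dots,t_m\sim p_J$, write $\|h\|_m^2=\frac1m\sum_{r=1}^m|h(t_r)|^2/p_J(t_r)$.

**Theorem 5.** *Let $\varepsilon\in(0,1/2]$ and $L=\log(2k/\varepsilon)$. For a suitable $J=O(L)$ and any $m\ge Ck\varepsilon^{-2}L^6(L+\log F)$, with probability at least $0.99$,*

$$(1-\varepsilon)\|f\|\le\|f\|_m\le(1+\varepsilon)\|f\|\qquad\text{for all } f\in\mathcal F_k .$$

It follows that weighted least squares is a *proper* learner with $\tilde O(k)$ samples and no additive error. Indeed, let $y=f^*+g$ with $f^*\in\mathcal F_k$, and let $\hat f\in\mathcal F_k$ be any fit with $\|y-\hat f\|_m\le2\|y-f^*\|_m$. Apply Theorem 5 with sparsity $2k$ and $\varepsilon=1/2$, and apply Markov's inequality to $\|g\|_m^2$. With probability at least $0.98$,

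$$\|\hat f-f^*\|\le2\|\hat f-f^*\|_m\le6\|g\|_m\le60\|g\|.$$

## 4 Further Results

### 4.1 Regression with an Unknown Kernel

A finite measure $\mu$ on $\mathbb R$ defines the shift-invariant kernel $\int e(\xi(t-t'))\,d\mu(\xi)$. Let $T_\mu$ be its integral operator on $L^2[0,1]$. For $\lambda>0$, the statistical dimension and the optimal ridge objective are

$$d_{\mu,\lambda}=\mathrm{tr}\big(T_\mu(T_\mu+\lambda)^{-1}\big),\qquad R_{\mu,\lambda}(y)=\min_{a\in L^2(\mu)}\Big\|y-\int a(\xi)e(\xi\,\cdot)\,d\mu(\xi)\Big\|^2+\lambda\|a\|_{L^2(\mu)}^2 .$$

When $\mu$ is known, Avron et al. (2019) obtain squared error $O(R_{\mu,\lambda}(y))$ from $\tilde O(d_{\mu,\lambda})$ samples. When $\mu$ is unknown, Meyer & Musco (2020) pay an additional factor logarithmic in the number of candidate kernels. We remove the dependence on the candidate family.

**Theorem 6.** *Let $d>0$, and run Algorithm 1 with $k=\lceil2d+\ln(2/\varepsilon)\rceil$. With probability at least $1-\rho$,*

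$$\|y-\hat y\|\le(1+2\varepsilon)\sqrt{R_{\mu,\lambda}(y)}+4\delta\|y\|$$

*holds simultaneously for all pairs $(\mu,\lambda)$ with $d_{\mu,\lambda}\le d$ and $\mu(\{|\xi|>F\})\le\delta^2\lambda$.*

The cost is $\tilde O(d/\varepsilon)$ in both samples and time. Statistical dimension is subadditive in $\mu$. For spectral mixture kernels, the cost is therefore nearly linear in the number of components, whereas the bound of Meyer & Musco is quadratic.

### 4.2 Optimality

**Theorem 7.** *There is a constant $c>0$ such that the following holds whenever $\delta\le\varepsilon\le c$ and $F\ge k$. Any learner, adaptive or not, that achieves (2) with probability at least $2/3$ for every $y$ needs at least $ck/\varepsilon$ queries in the worst case.*

### 4.3 Discussion

Algorithm 1 outputs a short sum of *windowed* exponentials. If pure exponentials are required, the algorithm of Song et al. (2023) can be run on $\hat y$, which is itself a noisy copy of $f^*$. This gives their output format and constant-factor guarantee in polynomial time, still from only $\tilde O(k)$ samples of $y$. We do not give an efficient algorithm that outputs exactly $k$ frequencies, and we have not optimized the logarithmic factors.

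## 5 Conclusion

Up to logarithmic factors, learning a signal with $k$ arbitrary real frequencies costs no more than learning one with $k$ known integer frequencies. The reason is that cancellation among the frequencies can activate only $\tilde O(k)$ atoms of a fixed frame. The same fact gives a uniform sampling theorem and shows that adapting to an unknown shift-invariant kernel on an interval costs only logarithmic factors. Efficient proper learning and signals of several variables are natural next questions.

## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.
- S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*, 2021.
- Cai, Chen, Shao, Wang. Improved algorithms for learning Fourier-sparse signals. Preprint, 2026 (cited from memory).
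- X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.
- X. Chen, E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- I. Daubechies, A. Grossmann, Y. Meyer. Painless nonorthogonal expansions. *J. Math. Phys.*, 1986.
- M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
- T. Erdélyi. Inequalities for exponential sums. *Sbornik: Mathematics*, 2017.
- T. Erdélyi, C. Musco, C. Musco. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*, 2020.
- A. Gilbert, S. Muthukrishnan, M. Strauss. Improved time bounds for near-optimal sparse Fourier representations. *SPIE Wavelets XI*, 2005.
- H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.
- A. Israel. The eigenvalue distribution of time-frequency localization operators. Preprint, 2015.
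- G. Kós. Two Turán type inequalities. *Acta Math. Hungar.*, 2008.
- M. Langberg, L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- R. Meyer, C. Musco. The statistical cost of robust kernel hyperparameter tuning. *NeurIPS*, 2020.
- A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.
- F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.
- E. Price, Z. Song. A robust sparse Fourier transform in the continuous setting. *FOCS*, 2015.
- E. Price, D. Woodruff. (1+ε)-approximate sparse recovery. *FOCS*, 2011.
- M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
- Z. Song, B. Sun, O. Weinstein, R. Zhang. Quartic samples suffice for Fourier interpolation. *FOCS*, 2023.

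## A Related Work

**Sparse Fourier transforms** Nearly linear algorithms are known for frequencies on a grid (Gilbert et al., 2005; Hassanieh et al., 2012) and for separated real frequencies (Price & Song, 2015). Lemma 1 uses their filters, hashing and digit-by-digit location, together with the truncation argument of Price & Woodruff (2011). For frequencies on a grid, the analogue of Theorem 5 is the restricted isometry property (Rudelson & Vershynin, 2008).

**Sensitivity sampling** Scoring a term by its largest relative contribution goes back to Langberg & Schulman (2010). Chen & Price (2019), Avron et al. (2019) and Erdélyi et al. (2020) bound the sensitivities of *time points* for Fourier-sparse signals. The generic analysis multiplies total sensitivity by the dimension of the class. Both are at least $k$, so that analysis cannot go below $k^2$.

**Harmonic analysis** Our frame is a painless expansion in the sense of Daubechies et al. (1986). Dyadic decompositions with Gevrey windows were used by Israel (2015) to study time-frequency localization. Annihilating filters date back to Prony, and discarding a small exceptional set near the frequencies is in the spirit of Cartan's lemma and of Nazarov (1993).

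The closest work is that of Chen et al. (2016) and Song et al. (2023). They also multiply by a window and hash, but they then locate clusters of frequencies and fit a polynomial around each one. We also recall a recent preprint of Cai et al. (2026) reporting $\tilde O(k^2)$ samples in exponential time, and exponents between three and four in polynomial time. We have not been able to check that reference, and no proof here depends on it. Our new ingredients are Lemma 2 and Theorem 3, which bound the spread of all frequencies jointly.

## B Algorithmic and Analytical Details

### B.1 The windows

Let $\phi(t)=\exp(-1/(t(1-t)))$ on $(0,1)$ and $\phi(t)=0$ elsewhere. Put

$$\phi_I(t)=\phi\big((t-a_I)/|I|\big),\qquad w_I=\phi_I\Big(\sum_{I'\in\mathcal I}\phi_{I'}^2\Big)^{-1/2}.$$

The sum is positive and locally finite on $(0,1)$, so $\sum_Iw_I^2=1$ there. Each point lies in $O(1)$ intervals. By self-similarity, only finitely many distinct functions occur among the rescaled windows $v(t)=w_I(a_I+|I|t)$. Each is supported in $[0,1]$ and satisfies $0\le v\le1$.

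The function $\phi$ is of Gevrey class 2, meaning that $\|\phi^{(r)}\|_\infty\le C^{r+1}(r!)^2$ for all $r$. This class is closed under sums, products and composition with real-analytic functions, so each $v$ obeys the same type of bound. Integrating by parts $\lfloor c\sqrt{|\zeta|}\rfloor$ times gives

$$|\hat v(\zeta)|\le Ce^{-c\sqrt{|\zeta|}},\qquad\text{where }\hat v(\zeta)=\int v(t)e(-\zeta t)\,dt. \tag{4}$$

### B.2 Sensitivity bounds

**Proof of Lemma 2.** Abbreviate $D=D(j)$, $P=P(j)$ and $\Delta_\xi=|I|\xi-j$. Let $q=\lfloor2/(3P)\rfloor$. We will show that

$$s_{I,j}\le k4^{-q}+\Big(\int_{|\zeta|>D/3}|\hat v(\zeta)|^2d\zeta\Big)^{1/2}. \tag{5}$$

Together with (4), this implies the lemma. If $q=0$, then (5) holds because $s_{I,j}\le\|\psi_{I,j}\|\le1$. For $q\ge1$, define

$$H(\zeta)=\prod_{\xi\in\Xi}\Big(1-\sin^{2q}\frac{\pi\zeta}{2\Delta_\xi}\Big).$$

This function has three properties.

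1. It is even, takes values in $[0,1]$ on $\mathbb R$, and vanishes at every $\Delta_\xi$.
2. For $|\zeta|\le D/3$, each sine has modulus at most $1/2$. Hence $1-H(\zeta)\le k4^{-q}$.
3. Each $\sin^2(\pi\zeta/(2\Delta_\xi))$ is a linear combination of $1$ and $e(\pm\zeta/(2\Delta_\xi))$. Hence $H$ is a finite sum $\sum_r\alpha_re(\zeta t_r)$ with $|t_r|\le qP/2\le1/3$.

Let $f\in V_\Xi$, extended to $\mathbb R$ by its formula, and put $h(t)=|I|^{1/2}f(a_I+|I|t)\,e(-jt)$. Then $c_{I,j}(f)=\int vh$. The function $h$ is a linear combination of the exponentials $e(\Delta_\xi t)$, so properties 1 and 3 give

$$\sum_r\alpha_rh(t+t_r)=0\qquad\text{for all }t.$$

Therefore $\tilde v(t)=\sum_r\alpha_rv(t-t_r)$ satisfies $\int\tilde vh=0$.

Both $v$ and $\tilde v$ are supported in $[-1/3,4/3]$. The map $t\mapsto a_I+|I|t$ sends this interval into $[0,1]$, so $\int_{-1/3}^{4/3}|h|^2\le\|f\|^2$. The Fourier transform of $\tilde v$ is $H\hat v$. By Cauchy–Schwarz and Plancherel,

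$$|c_{I,j}(f)|=\Big|\int(v-\tilde v)h\Big|\le\|(1-H)\hat v\|_{L^2(\mathbb R)}\,\|f\|.$$

Split the last norm at $|\zeta|=D/3$. Properties 1 and 2, with $\|\hat v\|_{L^2(\mathbb R)}\le1$, give (5). ∎

**Proof of Theorem 3.** Let $R=A\log(2k/\gamma)$ for a large absolute constant $A\ge1$, and define

$$S_I=\{j\in\mathbb Z:\ D(j)\le R^2\ \text{ or }\ P(j)\ge1/R\}.$$

*Size.* At most $k(2R^2+1)$ integers have $D(j)\le R^2$. Consider any other $j\in S_I$. Terms of $P(j)$ with denominator at least $2kR$ contribute at most $1/(2R)$ in total. Hence the terms with denominator in $(R,2kR)$ contribute at least $1/(2R)$.

For a fixed $\xi$, the sum of such terms over all integers $j$ is at most $2(1+\log2k)$. So there are at most $4kR(1+\log2k)$ of these other indices. Thus $|S_I|=O(kR^2)$.

Since $P(j)\le k/D(j)$, every $j\in S_I$ has $D(j)\le\max(R^2,kR)$. The claims about size and range follow once $C_1$ is large in terms of $A$.

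*Tail.* Let $c$ be the constant of Lemma 2. Group the integers by their nearest point of $|I|\Xi$. This gives

$$\sum_{j\notin S_I}e^{-c\sqrt{D(j)}}\le2k\sum_{n\ge0}e^{-c\sqrt{R^2+n}}\le Cke^{-cR/2}. \tag{6}$$

Next consider the terms $e^{-c/P(j)}$ with $j\notin S_I$. At most $3k^3$ indices have $D(j)\le k^2$, and each contributes at most $e^{-cR}$. For the remaining indices, $1/P(j)\ge D(j)/k\ge\sqrt{D(j)}$, so (6) bounds their total. Lemma 2 now gives

$$\sum_{j\notin S_I}s_{I,j}\le Ck^4e^{-cR/2},$$

which is at most $\gamma$ when $A$ is large enough. ∎

### B.3 The routine SPARSE and proof of Lemma 1

Assume $x\ne0$, since otherwise every query returns zero almost surely and so does the routine. Write $E^2=\sum_{j\notin S}|x_j|^2$, and let $|\theta|_{\mathbb T}$ be the distance from $\theta$ to $\mathbb Z$. Let $B$ be the least power of two above $C'K/\varepsilon$, for a large absolute constant $C'$. Set

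$$\kappa^2=\frac{\gamma^2}{2560K},\qquad\tau^2=\frac{1600E^2}B+\kappa^2\|x\|^2 .$$

The quantity $\tau$ is used only in the analysis.

**Filter.** There is a trigonometric polynomial $G(\theta)=\sum_{|n|\le W}g_ne(n\theta)$, with $W=O(B\log(1/\kappa))$, such that

- $|G|\le2$ everywhere;
- $|G(\theta)-1|\le\kappa$ when $|\theta|_{\mathbb T}\le1/(2B)$;
- $|G(\theta)|\le\kappa$ when $|\theta|_{\mathbb T}\ge3/(2B)$.

To construct it, convolve the indicator of $[-1/B,1/B]$ with a wrapped Gaussian of standard deviation $\nu=c/(B\sqrt{\log(1/\kappa)})$. The result lies in $[0,1]$ and meets the last two conditions with $\kappa/2$. Its Fourier coefficients are $g_0=2/B$ and $g_n=\frac{\sin(2\pi n/B)}{\pi n}e^{-2\pi^2\nu^2n^2}$. Truncating at $W=\lceil C\sqrt{\log(1/\kappa)}/\nu\rceil$ changes it by at most $\kappa/2$.

**Hashing.** Draw $\sigma$ uniformly from $[0,1)$. For each bucket $h\in\{0,\dots,B-1\}$, define

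$$U_h(a)=\sum_{|n|\le W}g_n\,e(-nh/B)\,u(a+n\sigma).$$

For a given $a$, all $B$ values are obtained from $2W+1$ queries and one FFT of length $B$. As a function of $a$, $U_h$ has Fourier coefficients $x_jG(j\sigma-h/B)$.

Fix $j$, and choose $h(j)$ with $|j\sigma-h(j)/B|_{\mathbb T}\le1/(2B)$. Say that $j'\ne j$ *collides* with $j$ if $|(j'-j)\sigma|_{\mathbb T}<2/B$. This event has probability $4/B$ for every integer $j'\ne j$. If $j'$ does not collide, then $|G(j'\sigma-h(j)/B)|\le\kappa$.

Since $B\ge400K$, with probability at least $0.99$ no element of $S$ collides with $j$. By Markov's inequality, with probability at least $0.99$ the colliding indices outside $S$ have total energy at most $400E^2/B$. Parseval's identity therefore shows that, with probability at least $0.98$ over $\sigma$,

$$\int_0^1|U_{h(j)}(a)-x_je(ja)|^2\,da\le\tau^2 . \tag{7}$$

**Location.** Call $j\in[-N,N]$ *heavy* if $|x_j|\ge16\tau$. There are at most $K+E^2/(256\tau^2)\le2B$ heavy indices.

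Let $b=\lceil\log_2(2N+1)\rceil$ and $n_0=\lceil\log_b(2N+1)\rceil\le b$. A location round draws one $\sigma$. In each bucket it then builds a residue modulo $b^{n_0}$, one digit at a time, starting from $j_0=0$.

For digit $r=0,\dots,n_0-1$, draw $O(\log b)$ independent pairs $(a,\beta)$, shared by all buckets. Here $a$ is uniform on the circle, and independently $\beta=n/b^{r+1}$ with $n$ uniform in $\{0,\dots,b-1\}$. Write $\mathrm{ph}(w)=w/|w|$, with $\mathrm{ph}(0)=1$. In bucket $h$, compute

$$\chi=\mathrm{ph}(U_h(a+\beta))\,\overline{\mathrm{ph}(U_h(a))}.$$

Set $j_{r+1}=j_r+\ell b^r$, where $\ell\in\{0,\dots,b-1\}$ maximizes the sample mean of the score $\mathrm{Re}\,[\chi\,e(-(j_r+\ell b^r)\beta)]$. If the final residue has a representative in $[-N,N]$, that representative is unique, and we add it to a candidate list.

Suppose that $j$ is heavy and that (7) holds. We have $|\mathrm{ph}(w)-\mathrm{ph}(w')|\le2|w-w'|/|w'|$ for $w'\neq 0$, and both $a$ and $a+\beta$ are uniform. Hence, in bucket $h(j)$,

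$$\mathbb E\,|\chi-e(j\beta)|\le4\tau/|x_j|\le1/4 .$$

If $j\equiv j_r+\ell^*b^r\pmod{b^{r+1}}$, then

$$e(j\beta)\,e(-(j_r+\ell b^r)\beta)=e((\ell^*-\ell)n/b).$$

The mean of this quantity is $1$ for $\ell=\ell^*$ and $0$ otherwise. So the correct digit has expected score at least $3/4$, and every other digit has expected score at most $1/4$.

Apply Hoeffding's inequality and a union bound over the at most $b^2$ pairs $(r,\ell)$, evaluated at the true residues $j_r$. All digits are then correct with probability at least $0.95$. One round thus lists $j$ with probability at least $0.9$. After $O(\log(B/\rho))$ independent rounds, every heavy index is listed with probability at least $1-\rho/2$.

**Estimation.** For fresh uniform $\sigma$ and $a$, estimate each listed coefficient by $U_{h(j)}(a)e(-ja)$. By (7) and Markov's inequality, the error is at most $4\tau$ with probability at least $0.9$. Let $\tilde x_j$ be the median of $O(\log(B/\rho))$ independent estimates, taken separately for the real and imaginary parts. Set $\tilde x_j=0$ for unlisted $j$.

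The list has $O(B\log(B/\rho))$ entries. A union bound shows that, with overall probability at least $1-\rho$,

$$|\tilde x_j-x_j|\le\tau_1:=16\tau\qquad\text{for all }|j|\le N .$$

**Truncation.** Let $A$ index the $2K$ largest values of $|\tilde x_j|$ over $|j|\le N$. Return the restriction $z$ of $\tilde x$ to $A$.

Put $\theta=\max\{0,\min_{j\in A}|\tilde x_j|-\tau_1\}$ and $r=|S\setminus A|\le K$. Then $|x_j|\ge\theta$ on $A$, $|x_j|\le\theta+2\tau_1$ on $S\setminus A$, and $|A\setminus S|\ge K+r$. Therefore

$$\begin{aligned}\|x-z\|^2&\le2K\tau_1^2+E^2+r(\theta+2\tau_1)^2-(K+r)\theta^2\\&\le E^2+K(6\tau_1^2+4\theta\tau_1-\theta^2)\\&\le E^2+10K\tau_1^2 .\end{aligned}$$

By the choice of $B$ and $\kappa$, this is at most $(1+\varepsilon)E^2+\gamma^2\|x\|^2$.

**Cost.** The buckets are evaluated $O(L\log N)$ times, each time with $O(BL)$ queries and operations. Scoring the digits takes $O(B\log^2N)$ operations in each of $O(L)$ rounds. The query points depend only on the random draws. ∎

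## C Main Interpolation Theorem

**Proof of Theorem 4.** Put $\delta'=\delta/6$. Choose $\Xi$ with $1\le|\Xi|\le k$ such that the orthogonal projection $f$ of $y$ onto $V_\Xi$ satisfies $\|y-f\|\le\mathrm{OPT}_k+\delta'\|y\|$. Note that $\|f\|\le\|y\|$. With the sets $S_I$ of Theorem 3, let

$$\Omega=\{(I,j):I\in\mathcal I_J,\ j\in S_I\}.$$

The windows outside $\mathcal I_J$ are supported on two end intervals of total length $2^{-J}$. By (1), the coefficients of $f$ in these windows have norm at most $C_0k2^{-J/2}\|f\|\le\delta'\|f\|$. By Theorem 3, the pruned coefficients in the other windows have norm at most $(2J+1)\gamma\|f\|=\delta'\|f\|$. Since $c$ is an isometry,

$$\|c(y)_{\Omega^c}\|\le\|y-f\|+\|c(f)_{\Omega^c}\|\le\mathrm{OPT}_k+3\delta'\|y\| .$$

With probability at least $1-\rho$, the conclusion of Lemma 1 holds for every $I\in\mathcal I_J$ with $S=S_I$. Set $z_I=0$ in the other windows, and sum over all windows. This gives

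$$\|c(y)-z\|^2\le(1+\varepsilon)\|c(y)_{\Omega^c}\|^2+\gamma^2\|y\|^2 .$$

By (3),

$$\|y-\hat y\|\le\sqrt{1+\varepsilon}\,\big(\mathrm{OPT}_k+3\delta'\|y\|\big)+\delta'\|y\|\le(1+\varepsilon)\mathrm{OPT}_k+\delta\|y\| .$$

Finally, $J=O(L)$, $K=O(kL^2)$ and $\log N=O(L+\log F)$, and the logarithmic parameter of Lemma 1 is $O(L)$. These give the stated costs. Each window contributes at most $2K$ atoms, and each point lies in $O(1)$ windows. ∎

## D Extensions

### D.1 Uniform norm preservation

We use the following consequence of Theorem 1.1 of Brugiapaglia et al. (2021). Let $Q,s\ge1$ and $\theta\in(0,1/2]$. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^n$ with $\|X\|_\infty\le Q$, and suppose that

$$m\ge CQ^2s\,\theta^{-2}\log(en)\log^2(2Q^2s/\theta).$$

Then, with probability at least $0.99$, every $z$ with $\|z\|_1\le\sqrt s$ and $\mathbb E|\langle z,X\rangle|^2\le1$ satisfies

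$$\Big|\frac1m\sum_{r=1}^m|\langle z,X_r\rangle|^2-\mathbb E|\langle z,X\rangle|^2\Big|\le\theta. \tag{8}$$

**Proof of Theorem 5.** Choose $J=O(L)$ such that $C_0k\sqrt{Z2^{-J}}\le\varepsilon/16$. Apply Theorem 3 with

$$\gamma=\frac{\varepsilon}{16(2J+1)\sqrt{2Z}},$$

so that $K=O(kL^2)$. On each $I\in\mathcal I_J$ we have $\max\{2^{-J},\min(t,1-t)\}\le\frac43|I|$. Hence $|\psi_{I,j}|^2\le2Zp_J$ everywhere.

Let $f\in\mathcal F_k$ have norm one. Define $\Omega$ from its frequencies as in Appendix C, and set

$$z=c(f)_\Omega,\qquad f_0=\sum_{(I,j)\in\Omega}z_{I,j}\psi_{I,j}.$$

Then $\|f_0\|\le\|z\|\le1$ and $\|z\|_1^2\le(2J+1)K$.

Since $w_If$ is smooth, the identity $w_I^2f=\sum_jc_{I,j}(f)\psi_{I,j}$ holds pointwise. The windows outside $\mathcal I_J$ are supported where $p_J=2^J/Z$. Theorem 3 and (1) therefore give, for all $t\in(0,1)$,

$$\frac{|f(t)-f_0(t)|}{\sqrt{p_J(t)}}\le(2J+1)\gamma\sqrt{2Z}+C_0k\sqrt{Z2^{-J}}\le\frac\varepsilon8 .$$

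In particular, both $\|f-f_0\|$ and $\|f-f_0\|_m$ are at most $\varepsilon/8$.

For $t\sim p_J$, let $X$ have coordinates $\overline{\psi_{I,j}(t)}/\sqrt{p_J(t)}$, indexed by $I\in\mathcal I_J$ and $|j|\le F+K$. This vector does not depend on $f$, and $\langle z,X\rangle=f_0(t)/\sqrt{p_J(t)}$. Apply (8) with

$$Q^2=2Z=O(L),\qquad s=(2J+1)K=O(kL^3),\qquad\theta=\varepsilon/8 .$$

Since $\log n=O(L+\log F)$, the assumed $m$ suffices. We obtain $\big|\|f_0\|_m^2-\|f_0\|^2\big|\le\varepsilon/8$ for all $f$ simultaneously. As $\|f_0\|\ge1-\varepsilon/8$, this gives $\big|\|f_0\|_m-\|f_0\|\big|\le\varepsilon/4$. The triangle inequality then yields $\big|\|f\|_m-1\big|\le\varepsilon/2$. ∎

### D.2 Unknown kernels

The reduction from kernels to sparse signals by selecting frequencies is due to Avron et al. (2019). To lose only a factor $1+\varepsilon$, we use a known identity for determinantal sampling (see Dereziński et al., 2020), whose proof we include.

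**Proof of Theorem 6.** First let $\mu=\sum_{r=1}^n\mu_r\delta_{\xi_r}$ be finitely supported in $[-F,F]$. Let $A$ have columns $\sqrt{\mu_r/\lambda}\,e(\xi_r\,\cdot)$. Then

$$AA^*=T_\mu/\lambda,\qquad R_{\mu,\lambda}(y)=\langle(\mathrm{Id}+AA^*)^{-1}y,y\rangle .$$

We take determinants in the finite-dimensional span of $y$ and these columns. By the Cauchy–Binet formula,

$$\sum_{S\subseteq[n]}\theta^{|S|}\det(A_S^*A_S)=\det(\mathrm{Id}+\theta AA^*). \tag{9}$$

Draw $S$ with probability $\det(A_S^*A_S)/\det(\mathrm{Id}+AA^*)$. Appending $y$ to $A_S$ multiplies the Gram determinant by $\mathrm{dist}(y,\mathrm{span}\,A_S)^2$. Applying (9) at $\theta=1$, with and without the column $y$, gives

$$\mathbb E\,\mathrm{dist}(y,\mathrm{span}\,A_S)^2=\frac{\det(\mathrm{Id}+AA^*+yy^*)}{\det(\mathrm{Id}+AA^*)}-1=R_{\mu,\lambda}(y).$$

Let $\nu_r$ be the eigenvalues of $AA^*$. Identity (9) also gives

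$$\mathbb E\exp(|S|)=\prod_r\Big(1+(\exp(1)-1)\frac{\nu_r}{1+\nu_r}\Big)\le\exp(2d_{\mu,\lambda}).$$

Thus $\Pr(|S|>k)\le\exp(2d_{\mu,\lambda}-k)$. Whenever $|S|\le k$, the distance above is at least $\mathrm{OPT}_k$. Hence

$$\big(1-\exp(2d_{\mu,\lambda}-k)\big)\,\mathrm{OPT}_k^2\le R_{\mu,\lambda}(y). \tag{10}$$

For a general finite measure on $[-F,F]$, round the frequencies to finer and finer grids. The operators converge in trace norm, so both $d_{\mu,\lambda}$ and $R_{\mu,\lambda}(y)$ converge. Inequality (10) therefore continues to hold.

Now let $(\mu,\lambda)$ be as in the theorem, and let $\mu'$ be the restriction of $\mu$ to $[-F,F]$. Since $T_{\mu'}\preceq T_\mu$, we have $d_{\mu',\lambda}\le d$. The minimizer $a$ for $\mu$ satisfies $\lambda\|a\|_{L^2(\mu)}^2\le\|y\|^2$. By Cauchy–Schwarz, its frequencies outside $[-F,F]$ contribute a function of norm at most $\delta\|y\|$. Hence

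$$\sqrt{R_{\mu',\lambda}(y)}\le\sqrt{R_{\mu,\lambda}(y)}+\delta\|y\| .$$

Apply (10) to $\mu'$, and use $\exp(2d-k)\le\varepsilon/2$. This gives

$$\mathrm{OPT}_k\le\sqrt{1+\varepsilon}\,\Big(\sqrt{R_{\mu,\lambda}(y)}+\delta\|y\|\Big).$$

This bound is deterministic. Substituting it into (2) proves the claim for all pairs at once. ∎

### D.3 The lower bound

**Proof of Theorem 7.** Suppose that the learner makes at most $m$ queries. It suffices to prove $\max(m,k)\ge c'k/\varepsilon$ for an absolute constant $c'$, and then take $c=c'/2$. We may therefore assume that $m\ge k$.

Let $f(t)=\sum_{j=0}^{k-1}\theta_je(jt)$, where the $\theta_j$ are independent centered complex Gaussians of variance $1/m$. Divide $[0,1]$ into $M$ equal cells. Let $g$ be constant on each cell, with independent standard complex Gaussian values. On each cell, let $y$ equal $g$ plus the value of $f$ at the left endpoint.

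Condition on the learner's randomness and observations. The posterior of $\theta$ is Gaussian with precision matrix $m\,\mathrm{Id}+\Gamma$. Here $\Gamma$ is a sum of at most $m$ positive semidefinite rank-one matrices, each of trace $k$. At least $k/2$ eigenvalues of $\Gamma$ are at most $2m$, so the posterior variance is at least $1/(3m)$ in at least $k/2$ orthogonal directions.

By Bessel's inequality and Anderson's inequality for Gaussian measures, $\|f-\hat y\|^2\ge c_1k/m$ with probability at least $0.9$, where $c_1>0$ is an absolute constant. By Markov's inequality, $\|f\|^2\le10$ with probability at least $0.9$.

As $M\to\infty$, the following limits hold in probability:

$$\|y-f-g\|\to0,\qquad\|g\|\to1,\qquad\frac{\langle g,f-\hat y\rangle}{\|f-\hat y\|}\to0 .$$

To see the last one, note that the values of $g$ on unqueried cells are independent standard Gaussians given $f$ and the transcript. Their contribution to the ratio has variance at most $1/M$. On the queried cells, $g$ has squared norm at most $m\|g\|_\infty^2/M$, which tends to zero in probability.

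Consequently, with probability at least $0.8-o(1)$,

$$\|y-\hat y\|\ge\sqrt{1+c_1k/m}-o(1),\qquad\mathrm{OPT}_k\le1+o(1),\qquad\|y\|\le5 .$$

For large $M$, this event intersects the event that (2) holds. Letting $M\to\infty$ gives $\sqrt{1+c_1k/m}\le1+\varepsilon+5\delta\le1+6\varepsilon$. Hence $m\ge c_1k/(48\varepsilon)$. ∎
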